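# The eigenfunction condition for flexible Gaussian kernels: optimal exponents and the limit of distributed least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhou analyzed divide-and-conquer least squares with Gaussian kernels of shrinking width $\sigma$ under the eigenfunction condition $\lambda_i^s\|\phi_i\|_\infty^2\le C\sigma^{-\nu}$. We show that this condition holds for some $0<s<1$ and $\nu$ exactly when the input distribution satisfies a polynomial lower mass bound. For positive $C^\beta$ densities, $0<\beta\le1$, on Lipschitz domains in dimension $d\ge3$, the critical exponent for the class is $\nu=(1-s)d-\beta$. For bounded densities on Lipschitz domains, their algorithm keeps its nearly minimax rate over $H^\alpha$ with up to $N^{1-t_*-\xi}$ machines, where $t_*=\frac{d+\nu}{(1-s)(2\alpha+d)}$ and $\xi>0$ is arbitrary. An explicit distribution shows that, with their tuning, this exponent cannot be improved when $\nu>(1-s)d$ and $2\alpha\ge\frac{d+\nu}{1-s}$.

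*Keywords:* Flexible Gaussian kernels; Eigenfunctions; Distributed learning; Semi-supervised learning; Lower bounds

## 1. Introduction

Divide-and-conquer regression splits a sample among $m$ machines, runs a kernel method on each, and averages the outputs. Its theory asks how large $m$ can be before accuracy is lost. The first answers relied on uniform bounds for the eigenfunctions of the kernel [22]. Later work used source conditions instead [1,12], but for a fixed Gaussian these force the target to be infinitely smooth. Hu and Zhou [8] reached Sobolev targets by shrinking the width as the sample grows. The price is an eigenfunction condition that must hold across all widths, and that condition is our subject.

Let $(x,y)$ have distribution $\rho$, with regression function $f_\rho$ and input marginal $\mu$ of compact support $\mathcal X\subset\mathbb R^d$. For $0<\sigma\le1$, let $K_\sigma(x,z)=e^{-|x-z|^2/\sigma^2}$, with reproducing kernel Hilbert space $(\mathcal H_\sigma,\|\cdot\|_\sigma)$. Write $\|\cdot\|_\mu$ for the norm of $L^2_\mu$ and $\|\cdot\|_\infty$ for the supremum over $\mathcal X$.

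Each machine holds $\tilde n=\tilde N/m$ independent inputs, of which $n=N/m$ are labeled. It sets $\tilde y_i=(\tilde n/n)y_i$ on labeled inputs and $\tilde y_i=0$ on the others. The estimator of [8], for smoothness $\alpha>0$, is

$$\bar f=\frac1m\sum_{l=1}^mf_l,\qquad f_l=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1{\tilde n}\sum_{i=1}^{\tilde n}(f(x_{l,i})-\tilde y_{l,i})^2+\frac1N\|f\|_\sigma^2\Big\},\qquad\sigma=N^{-\frac1{2\alpha+d}}.\tag{1}$$

Supervised learning is the case $\tilde N=N$.

Let $\lambda_i$ be the positive eigenvalues of $L_\sigma f=\int K_\sigma(\cdot,z)f(z)\,d\mu(z)$. Condition $\mathrm E(s,\nu)$, which is assumption (7) of [8], requires corresponding orthonormal eigenfunctions $\phi_i$ with

$$\sup_i\lambda_i^s\|\phi_i\|_\infty^2\le C\sigma^{-\nu}\qquad\text{for all }0<\sigma\le1.$$

Hu and Zhou verify it with $\nu=d$ for densities bounded away from $0$ and $\infty$. Under $\mathrm E(s,\nu)$, their Theorem 3 gives the supervised rate $N^{-2\alpha/(2\alpha+d)+\xi}$ when

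$$2\alpha>\frac{d(1+s)+\nu}{1-s},\qquad m\le N^{\frac12\left[1-\frac{2d+\nu}{2\alpha+d}-s\right]-\xi}.\tag{2}$$

For a fixed kernel, the condition goes back to Mendelson and Neeman [14], and a stronger interpolation inequality appears in [21]. Smooth kernels can have unbounded eigenfunctions [15,23]. For a Gaussian on the cube with density bounded above and below, Dommel and Pichler [3] bound $\|\phi_i\|_\infty$ by a power of $\log(1/\lambda_i)$, with a constant that grows polynomially as the width shrinks. Recent fixed-width theory [11] still takes such bounds as hypotheses. Sharp limits on $m$ are known for smoothing splines [20]; see also [13], which assumes bounded eigenfunctions. We know of no earlier characterization of $\mathrm E(s,\nu)$, and no earlier determination of its optimal exponents.

We settle three questions: how far (2) can be extended, which distributions satisfy the condition, and how far $\nu=d$ can be lowered. Section 2 states the results and Section 3 gives the key estimates. Sections 4 and 5 contain the proofs, and auxiliary lemmas are in the appendix.

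## 2. Main results

We call $\mathcal X$ *Lipschitz* if it is the closure of a bounded Lipschitz domain. Constants $c,C>0$ may change between occurrences and never depend on $\sigma,N,\tilde N$ or $m$.

### 2.1. The exact range for the number of machines

The hypotheses of Theorems 3 and 4 in [8] are as follows.

**Assumption.** $\mathbb E[y^2|x]\le B^2$, $\mu$ has a bounded density, $f_\rho$ is the restriction of a function in $H^\alpha(\mathbb R^d)$, and $\mathrm E(s,\nu)$ holds.

**Theorem 1.** *Let $0<s<1$ and $\nu,\alpha,\xi>0$. Define $\bar f$ by (1), and put*
$$t_*=\frac{d+\nu}{(1-s)(2\alpha+d)}.$$

*(a) If $\mathcal X$ is Lipschitz, the Assumption holds and $m\le\tilde NN^{-t_*-\xi}$, then for every $\varepsilon>0$,*
$$\mathbb E\|\bar f-f_\rho\|_\mu^2\le CN^{-\frac{2\alpha}{2\alpha+d}+\varepsilon}.$$

*(b) Suppose $\nu>(1-s)d$. There is a distribution with $\mathcal X=[0,1]^d$ and $y\equiv1$ that satisfies the Assumption and has the following property. For every $\varepsilon>0$, all large $N$, and all $m\ge\tilde NN^{-t_*+\xi}$,*
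$$\mathbb E\|\bar f-f_\rho\|_\mu^2\ge N^{-\varepsilon}\,m/\tilde N.$$

**Remark 1.** If $2\alpha\ge(d+\nu)/(1-s)$, the bound in (b) is at least $N^{-2\alpha/(2\alpha+d)+\xi-\varepsilon}$, so $t_*$ is the exact threshold. This covers every $\alpha$ allowed in (2), and $\nu>(1-s)d$ includes the value $\nu=d$ used in [8]. The supervised exponent $1-t_*$ is more than twice the one in (2). Part (b) concerns the tuning in (1). We do not claim sharpness for smaller $\alpha$ or $\nu$.

### 2.2. A characterization of the eigenfunction condition

Let $\nu_\mu(s)$ be the infimum of the real $\nu$ for which $\mathrm E(s,\nu)$ holds. Let $\kappa_\mu$ be the infimum of the $\kappa>0$ for which

$$\mu(B(x,r))\ge cr^\kappa\qquad(x\in\mathcal X,\ 0<r\le1).\tag{3}$$

This is the upper Minkowski dimension of $\mu$ [4]. Empty infima are $+\infty$.

**Theorem 2.** *Let $0<s<1$.*

*(a) Every $\mu$ satisfies $\nu_\mu(s)\ge(1-s)\kappa_\mu-d$.*

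*(b) If $\kappa_\mu<\infty$, and either $\mathcal X$ is Lipschitz or $s>\kappa_\mu/(2+\kappa_\mu)$, then $\nu_\mu(s)\le(1-s)\kappa_\mu$.*

*(c) Equality holds in (a) for the density $\prod_j(a+1)x_j^a$ on $[0,1]^d$ whenever $a\ge1/(1-s)$. Here $\kappa_\mu=d(1+a)$.*

*(d) Equality holds in (b) for the continuous density proportional to $2-1/\log(e/|x|)$ on the unit ball. Here $\kappa_\mu=d$.*

*In particular, $\mathrm E(s,\nu)$ holds for some pair $(s,\nu)$ if and only if $\kappa_\mu<\infty$.*

**Remark 2.** The $C^\infty$ density proportional to $e^{-1/|x|}$ on the unit ball therefore violates the condition for every $s$ and $\nu$. On Lipschitz sets the condition improves itself: if it holds for one $s$, it holds for every $s$ with a suitable $\nu$. By (d), the exponent $\nu=d$ of [8, Lemma 3] is optimal as $s\to0$, even for continuous positive densities.

### 2.3. The optimal exponent for Hölder densities

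For $\beta=1$, $C^\beta$ denotes the Lipschitz functions.

**Theorem 3.** *Let $d\ge3$ and $0<\beta\le1$. If $\mathcal X$ is Lipschitz and $\mu$ has a positive density in $C^\beta(\mathcal X)$, then*
$$\nu_\mu(s)\le(1-s)d-\beta\qquad(0<s<1).$$
*On the unit ball there is a positive radial $C^\beta$ density for which equality holds for every $s$.*

**Remark 3.** The restriction $d\ge3$ is necessary. The density proportional to $2-|x|^\beta$ on the unit ball has $\nu_\mu(s)\ge\frac{2d}{2+\beta}-sd$, which exceeds $(1-s)d-\beta$ when $d\le2$. We do not determine the Hölder exponent in those two dimensions.

All our lower bounds on $\nu_\mu$ hold for every choice of eigenbasis. The upper bounds hold for every normalized eigenfunction, except that Theorem 2(c) uses the tensor-product basis.

The case $\beta=1$ of Theorem 3 is an analogue of Hörmander's bound [7] and its semiclassical version [10]. Losses for rough coefficients are known for differential operators [9]. Those results do not cover the nonlocal operator $L_\sigma$ on a domain with boundary. We adapt the multipliers of Rellich [19] and Morawetz [17] to it. Our extremal densities oscillate in resonance with an eigenfunction, in the spirit of von Neumann and Wigner [18].

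## 3. Key estimates for eigenfunctions

We identify functions in $\mathcal H_\sigma$ with their minimal-norm extensions to $\mathbb R^d$. The reproducing property gives

$$|f|\le\|f\|_\sigma,\qquad|D^kf|\le C_k\sigma^{-k}\|f\|_\sigma\quad\text{on }\mathbb R^d.\tag{4}$$

Also $\|\phi_i\|_\sigma^2=1/\lambda_i$.

### 3.1. An interpolation inequality

**Proposition 1.** *Assume (3). If $\kappa/(2+\kappa)\le s<1$, or if $\mathcal X$ is Lipschitz and $0<s<1$, then*
$$\|f\|_\infty^2\le C\sigma^{-(1-s)\kappa}\|f\|_\mu^{2(1-s)}\|f\|_\sigma^{2s}\qquad(f\in\mathcal H_\sigma).\tag{5}$$

**Proof.** Let $H=\|f\|_\infty=|f(x_0)|>0$. Fix $k\ge1$, taking $k=1$ unless $\mathcal X$ is Lipschitz, and put $\delta=\sigma(H/\|f\|_\sigma)^{1/k}\le\sigma$. By (4), $|D^kf|\le CH\delta^{-k}$ everywhere.

In the Lipschitz case, $\mathcal X\cap B(x_0,\delta)$ contains a ball of radius $c\delta$. Lemma 1 then gives $|D^jf(x_0)|\le CH\delta^{-j}$ for $j<k$. In either case, Taylor's formula shows that $|f|\ge H/2$ on $B(x_0,c\delta)$. Hence $H^2\delta^\kappa\le C\|f\|_\mu^2$, which is (5) with $s=\kappa/(2k+\kappa)$. Geometric means with $H\le\|f\|_\sigma$ give every larger $s$. □

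When $\mathcal X$ is Lipschitz and (3) holds, applying (5) with $s/2$ gives $\lambda_i^s\|\phi_i\|_\infty^2\le C\lambda_i^{s/2}\sigma^{-\kappa}$. To bound $\nu_\mu(s)$ from above, it therefore suffices to treat small $\sigma$ and eigenvalues at least $\sigma^A$, for a large fixed $A$.

### 3.2. A commutator expansion

Let $d\mu=p\,dx$ with $p$ bounded. We allow $\int p\ne1$, since rescaling $p$ changes eigenvalues and normalized eigenfunctions only by constants. Let $(\lambda,\phi)$ be a normalized eigenpair with $\lambda\ge\sigma^A$. Put

$$G=e^{\sigma^2\Delta/8},\qquad\theta=(\pi\sigma^2)^{-d/2}\lambda,\qquad w=p\phi1_{\mathcal X},\qquad u=\theta^{-1/2}Gw.$$

The eigenvalue equation reads $G^2w=\theta\phi$. Consequently

$$\phi=\theta^{-1/2}Gu,\qquad\|u\|_{L^2(\mathbb R^d)}=1,\qquad\theta\le\sup p.$$

Differentiating the Gaussian kernels gives

$$|D^ku(x)|+|D^k\phi(x)|\le C_k\sigma^{-k-A-d}e^{-\operatorname{dist}(x,\mathcal X)}.\tag{6}$$

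We write $U\lessapprox V$ if $U\le C\sigma^{-\varepsilon'}V+C\sigma^M$ for all $\varepsilon',M>0$, where $C$ may depend on both. Fix $x_0\in\mathcal X$ and a small $\varepsilon>0$, and set

$$R=\sigma^{1-\varepsilon},\qquad q(x)=(R^2+|x-x_0|^2)^{1/2}.$$

The ratio $q(x+z)/q(x)$ and its reciprocal are at most $1+|z|/R$.

Apply Lemma 1 with $\delta=\sigma^{1+\varepsilon'}$. By (6), its remainder is $O(\sigma^M)$ when $k$ is large. Integration gives, for $\ell\ge0$,

$$\sigma^{2j}\int q^{-\ell}|D^jf|^2\lessapprox\int q^{-\ell}f^2.\tag{7}$$

This holds over $\mathbb R^d$ for $f=u$ and $f=\partial_iu$. It holds over $\mathcal X$ for $f=\phi$ if $\mathcal X$ is Lipschitz.

For a vector field $X$ and $0\le b\le1$, define

$$Q(X)=\int_{\mathcal X}p\operatorname{div}(X\phi^2),\qquad E_b=\sigma^2\int_{\mathbb R^d}\big(q^{b-1}|\nabla u|^2+q^{b-3}u^2\big).$$

**Proposition 2.** *If $|D^jX|\le C_jq^{b-j}$ for all $j\ge1$, then*
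$$\Big|Q(X)-\frac{\sigma^2}2\int\nabla u^TDX\,\nabla u+\frac{\sigma^2}8\int u^2\Delta\operatorname{div}X\Big|\lessapprox\sigma^\varepsilon E_b.\tag{8}$$
*The left side vanishes when $X$ is affine. Moreover, for $\ell\ge0$,*
$$\Big|\int_{\mathcal X}q^{-\ell}p\phi^2-\int q^{-\ell}u^2\Big|\lessapprox\sigma^\varepsilon\int q^{-\ell}u^2.\tag{9}$$

**Proof.** Since $\phi=\theta^{-1/2}Gu$,

$$Q(X)=\theta^{-1/2}\big(2\langle G(Xw),\nabla u\rangle+\langle G(w\operatorname{div}X),u\rangle\big).$$

Put $Y=GX$. It satisfies the same derivative bounds as $X$, and $|D^j(Y-X)|\le C\sigma^2q^{b-j-2}$ for $j\ge1$. Lemma 3 with $k$ large gives

$$Q(X)=\sum_{|\gamma|<k}\frac{(\sigma^2/4)^{|\gamma|}}{\gamma!}\int\partial^\gamma u\,\big(2\partial^\gamma Y\cdot\nabla u+u\,\partial^\gamma\operatorname{div}Y\big)+O(\sigma^M),$$

because the remainder carries the factor $(\sigma/R)^k$.

The term $\gamma=0$ is $\int\operatorname{div}(Yu^2)=0$. After one integration by parts, the terms with $|\gamma|=1$ give the two main terms in (8), with $Y$ in place of $X$. Replacing $Y$ by $X$ costs at most $C(\sigma/R)^2E_b$.

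A term with $|\gamma|=j\ge2$ is bounded by

$$C\sigma^{2j}R^{1-j}\int|D^ju|\big(q^{b-1}|\nabla u|+q^{b-2}|u|\big).$$

By Cauchy–Schwarz and (7) for $\partial_iu$, this is $\lessapprox(\sigma/R)^{j-1}E_b$. That proves (8). For affine $X$ we have $Y=X$, and the expansion ends at $|\gamma|=1$.

For (9), expand $\int q^{-\ell}w\phi=\theta^{-1/2}\langle G(q^{-\ell}w),u\rangle$ in the same way. The leading coefficient is $Gq^{-\ell}=(1+O(\sigma/R))q^{-\ell}$. By (7), the terms of order $j\ge1$ are $\lessapprox(\sigma/R)^j\int q^{-\ell}u^2$. □

### 3.3. A Morawetz estimate

**Proposition 3.** *Let $d\ge3$ and $0<\beta\le1$, let $\mathcal X$ be Lipschitz, and let $p\in C^\beta(\mathcal X)$ be positive. Then*
$$E_0\lessapprox\sigma^{\beta-1}.$$
*The constants are uniform in $x_0$, and depend on $p$ only through $\min p$ and $\|p\|_{C^\beta}$.*

**Proof.** Mollifying a Hölder extension of $p$ gives $p_\sigma$ with $|p-p_\sigma|\le C\sigma^\beta$ and $|\nabla p_\sigma|\le C\sigma^{\beta-1}$. By (7), $\|\nabla\phi\|_{L^2(\mathcal X)}\lessapprox\sigma^{-1}$. If $|X|\le C$ and $|DX|\le C/\sigma$ on $\mathcal X$, the divergence theorem therefore gives

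$$\Big|Q(X)-\int_{\partial\mathcal X}p_\sigma\phi^2\,X\cdot\mathbf n\Big|\lessapprox\sigma^{\beta-1}.\tag{10}$$

First take a fixed $X\in C_c^\infty$ with $X\cdot\mathbf n\ge c$ almost everywhere on $\partial\mathcal X$ [6, Lemma 1.5.1.9]. Proposition 2 with $b=1$, together with (7), gives $|Q(X)|\lessapprox E_1\lessapprox1$. By (10),

$$\int_{\partial\mathcal X}\phi^2\lessapprox\sigma^{\beta-1}.$$

Next take $X=\nabla q^{1+b}$ with $0<b<1$. Then $DX\succeq b\,q^{b-1}I$, and direct differentiation gives

$$\frac{-\Delta^2q^{1+b}}{1-b^2}=(d+b-1)(d+b-3)q^{b-3}+2(3-b)(d+b-3)R^2q^{b-5}+(3-b)(5-b)R^4q^{b-7}.$$

For $d\ge3$ this is at least $cq^{b-3}$. The main terms in (8) are thus at least $cE_b$, and they absorb the error for small $\sigma$. By (10) and the boundary estimate, $E_b\lessapprox\sigma^{\beta-1}$. Finally $E_0\le R^{-b}E_b$, and $b$ can be arbitrarily small. □

## 4. Proofs of the eigenfunction bounds

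**Proof of Theorem 2.** (a) Assume $\mathrm E(s,\nu)$ and fix $x\in\mathcal X$. Mercer's theorem gives

$$\sum_i\lambda_i\phi_i(x)^2=1,\qquad\sum_i\lambda_i^2\phi_i(x)^2=V:=\int K_\sigma(x,z)^2\,d\mu(z).$$

Indices with $\lambda_i>2V$ contribute at most $1/2$ to the first sum. By Lemma 2, for small $\varepsilon>0$,

$$\frac12\le C\sigma^{-\nu}\sum_{\lambda_i\le2V}\lambda_i^{1-s}\le C\sigma^{-\nu-d}V^{1-s-\varepsilon}.$$

Take $\sigma=r^{1+\varepsilon}$, so that $V\le\mu(B(x,r))+e^{-2r^{-2\varepsilon}}$. For small $r$, uniformly in $x$, we obtain

$$\mu(B(x,r))\ge cr^{(1+\varepsilon)(d+\nu)/(1-s-\varepsilon)}.$$

Letting $\varepsilon\to0$ gives $\kappa_\mu\le(d+\nu)/(1-s)$.

(b) Apply Proposition 1 to $\phi_i$, and let $\kappa\downarrow\kappa_\mu$.

(c) First let $d=1$, $p(x)=(a+1)x^a$ and $\lambda\ge\sigma^A$. For the affine field $X=x-1$, both boundary terms vanish. Proposition 2 gives the exact identity

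$$\int_0^1(1-x)p'\phi^2=Q(X)=\frac{\sigma^2}2\|u'\|_{L^2}^2.$$

Since $xp'=ap$, we conclude from (7) that

$$\int_0^1p'\phi^2=a+\frac{\sigma^2}2\|u'\|_{L^2}^2\lessapprox1.\tag{11}$$

Put $x_+=\max(x,\sigma)$ and $\delta=\sigma^{1+\varepsilon'}$. The set $[0,1]\cap B(x,\delta)$ contains an interval of length $\delta/2$ whose points are all at least $\max(x,\delta)/2$. Lemma 1 on that interval, with (11), gives

$$\phi(x)^2\lessapprox\sigma^{-1}x_+^{1-a}.$$

Cauchy–Schwarz in the eigenvalue equation also gives

$$\lambda^2\phi(x)^2\le\int_0^1K_\sigma(x,\cdot)^2\frac{p^2}{p'}\cdot\int_0^1p'\phi^2\lessapprox\sigma x_+^{a+1}.$$

Multiply these two bounds with powers $1-s/2$ and $s/2$. Because $a(1-s)\ge1$,

$$\lambda^s\phi(x)^2\lessapprox\sigma^{s-1}x_+^{1-a(1-s)}\le\sigma^{1-(1-s)(1+a)}.$$

Hence $\nu_\mu(s)\le(1-s)(1+a)-1$. In dimension $d$, tensor products of these eigenfunctions give $\nu_\mu(s)\le(1-s)d(1+a)-d$. The smallest ball masses occur at the origin, so $\kappa_\mu=d(1+a)$, and (a) gives the reverse inequality.

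(d) Let $p=2-\chi(|x|)$ on the unit ball, with $\chi$ increasing and $0\le\chi\le1$. The top eigenvalue is simple because the kernel is positive, and it satisfies

$$\theta=\max_h\frac{\langle h,G^2h\rangle}{\int h^2/p}.$$

A smooth bump supported in $B(0,r)$ gives $\theta\ge2-\chi(r)-C\sigma^2/r^2$. On the other hand,

$$\theta=\langle w,G^2w\rangle\le\int p^2\phi^2=2-\int\chi p\phi^2.$$

Therefore

$$\int\chi(|x|)\,p\phi^2\le\chi(r)+C\sigma^2/r^2.\tag{12}$$

For $\chi(t)=1/\log(e/t)$, take $r=\sigma^{1-\varepsilon}$. By Markov's inequality, the mass of $p\phi^2$ outside $B(0,\sigma^{1-2\varepsilon})$ is at most $\frac{1-2\varepsilon}{1-\varepsilon}+o(1)$. Thus $\|\phi\|_\infty^2\ge c\sigma^{-d(1-2\varepsilon)}$, while $\lambda\asymp\sigma^d$. This proves (d). □

For $\chi(t)=t^\beta$ and $r=\sigma^{2/(2+\beta)}$, inequality (12) puts half of the mass in $B(0,Cr)$. This proves Remark 3.

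The lower bound in Theorem 3 rests on the following construction. We choose the density by a fixed-point argument so that the Morawetz estimate is nearly attained.

**Proposition 4.** *Let $\mathcal X$ be the unit ball, $d\ge3$, $0<\beta\le1$ and $\xi>0$. Let $p_0$ be a positive radial Lipschitz function. For all small $\sigma$, there is a positive radial Lipschitz $p$, with $\|p-p_0\|_{C^\beta}\to0$ as $\sigma\to0$, whose operator has a simple eigenvalue with*
$$\lambda\ge c\sigma^d,\qquad\|\phi\|_\infty^2>\sigma^{\beta-d+\xi}.$$

**Proof.** *Step 1: radial eigenfunctions.* On radial functions, the operator has kernel

$$k(t,t')=e^{-(t^2+t'^2)/\sigma^2}\sum_{j\ge0}c_j(tt')^{2j},\qquad c_j>0.$$

This kernel is strictly totally positive on $[0,1]^2$, by the Cauchy–Binet formula and the nonnegativity of generalized Vandermonde determinants. By Lemma 4, radial eigenvalues are simple within the radial sector, and radial eigenfunctions do not vanish at the origin.

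It suffices to find a radial eigenfunction $\phi$ with the stated bounds. Indeed, its full eigenspace is $\mathbb R\phi\oplus F$, where $F$ is finite-dimensional and its elements vanish at the origin. For a radial bump $h\ge0$ concentrated sufficiently near the origin, $\int h\phi^2$ exceeds $\int hf^2$ for all normalized $f\in F$. By first-order perturbation theory, adding an arbitrarily small multiple of $h$ to $p$ separates the radial eigenvalue from all the others. The radial eigenpair changes arbitrarily little.

*Step 2: the case $\beta=1$.* Take $p=p_0$. Then

$$\sum_i\lambda_i^2\phi_i(0)^2=\int K_\sigma(0,\cdot)^2p\ge c_1\sigma^d.$$

Only radial eigenfunctions contribute. Those with $\lambda_i\le c_1\sigma^d/2$ contribute at most $c_1\sigma^d/2$. Since $k(t,t)\le C(\sigma/t)^{d-1}$, the radial trace is at most $C\sigma^{d-1}$, so at most $C/\sigma$ terms remain. Each has $\lambda_i\le C\sigma^d$, and hence one has $\phi_i(0)^2\ge c\sigma^{1-d}$.

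*Step 3: a family of perturbations.* Now let $\beta<1$. Take $x_0=0$ and a small $\varepsilon<\min(\beta,1-\beta)$, and put

$$\delta=\sigma^{1+\varepsilon/6},\qquad\eta=\delta^\beta\sigma^{\varepsilon/6},\qquad\mathcal V=\{v\text{ radial}:|v|\le\eta,\ \operatorname{Lip}(v)\le\eta/\delta\}.$$

This set is convex and compact in $L^2(\mathcal X)$, and $\|v\|_{C^\beta}\le C\sigma^{\varepsilon/6}$ on it.

Put $p_*=\min p_0$ and $\theta_0=p_*/16$. Choose a nonzero radial Schwartz function $f$ with Fourier support in

$$\{\omega:|p_0(0)e^{-|\omega|^2/4}-\theta_0|<\theta_0/4\}.$$

Testing with $f(\cdot/\sigma)$ shows that, for small $\sigma$, the operator for $p_0$ has a radial eigenvalue with $|\theta-\theta_0|\le\theta_0/2$. Fix its index in the radial sector.

For $p=p_0+v$ with $v\in\mathcal V$, let $\phi=\phi_v$ be the radial eigenfunction with this index. By min–max, $c\le\theta\le p_*/8$. For small $\sigma$ we also have $G^2(p1_{\mathcal X})\ge p_*/4$ on $\mathcal X$. Subtracting $\theta\phi=G^2w$ from $\phi\,G^2(p1_{\mathcal X})$ therefore gives

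$$|\phi(x)|\le C\sigma^{-d}\int_{\mathcal X}K_\sigma(x,z)|\phi(z)-\phi(x)|\,dz.$$

Integrate $\nabla\phi$ along segments in the ball and apply Jensen's inequality. For $\ell=0,1$, this yields

$$\int_{\mathcal X}q^{-\ell}\phi^2\le C\sigma^2\int_{\mathcal X}q^{-\ell}|\nabla\phi|^2.$$

Since $\nabla\phi=\theta^{-1/2}G\nabla u$ and $\theta\ge c$, Proposition 3 gives

$$\sigma^2\int_{\mathcal X}q^{-1}|\nabla\phi|^2\le CE_0\lessapprox\sigma^{\beta-1}.$$

In particular, $\sigma^2\int_{|x|\le R}|\nabla\phi|^2\lessapprox\sigma^{\beta-\varepsilon}$, which tends to zero. Uniformly in $v$, we obtain

$$\int_{\mathcal X}q^{-1}\phi^2\lessapprox\sigma^{\beta-1},\qquad\int_{R\le|x|\le1}|\nabla\phi|^2\ge c\sigma^{-2}.\tag{13}$$

*Step 4: a self-consistent choice of $v$.* Let $X=\nabla q$ and $F_v=\operatorname{div}(X\phi_v^2)$. Simplicity in the radial sector makes $v\mapsto F_v$ continuous into $L^2(\mathcal X)$. Let $P$ be the metric projection onto $\mathcal V$. By Schauder's theorem, $v\mapsto P(v+F_v)$ has a fixed point, and at this point

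$$\int vF_v=\max_{h\in\mathcal V}\int hF_v.\tag{14}$$

We bound the maximum from below. In the radial variable $t$, set $\psi=(t^d/q)^{1/2}\phi$. Then

$$\int hF_v=|S^{d-1}|\int_0^1h\,(\psi^2)'\,dt.$$

Partition $[R,1]$ into intervals $I$ with lengths between $\delta$ and $2\delta$. By (6), both $\psi$ and $\psi^2$ agree on each $I$, in $C^1$, with polynomials of a fixed large degree up to $O(\sigma^M)$.

Use the equivalence of norms on polynomials modulo constants, after scaling $I$ to unit length. It gives $h_I$, vanishing at the endpoints, with $|h_I|\le\eta$ and $|h_I'|\le\eta/\delta$, such that

$$\int_Ih_I(\psi^2)'\ge c\eta\operatorname{osc}_I(\psi^2)-O(\sigma^M).$$

The same equivalence gives

$$\delta\int_I\psi'^2\le C(\operatorname{osc}_I\psi)^2+O(\sigma^M).$$

Every continuous real function satisfies $(\operatorname{osc}_I\psi)^2\le4\operatorname{osc}_I(\psi^2)$. Joining the $h_I$ into one element of $\mathcal V$, we obtain from (14)

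$$\int vF_v\ge c\eta\delta\int_R^1\psi'^2-O(\sigma^M).$$

On $[R,1]$, the factor $t^d/q$ is comparable to $t^{d-1}$ and has logarithmic derivative at most $C/R$. Hence (13) gives

$$\int_R^1\psi'^2\ge c\sigma^{-2}-CR^{-2}\ge c'\sigma^{-2}.$$

Moreover $\int p_0F_v\ge-C$, because $p_0$ is Lipschitz and $X\cdot\mathbf n\ge0$. Since $\beta-1+\varepsilon/2<0$, we conclude that

$$Q(X)\ge c\eta\delta\sigma^{-2}-C\ge c'\sigma^{\beta-1+\varepsilon/2}.\tag{15}$$

*Step 5: concentration at the origin.* The function $u$ is radial, so $\nabla u^TDX\,\nabla u=R^2q^{-3}|\nabla u|^2$. Also $|\Delta^2q|\le Cq^{-3}$. Combining (7), (8), (9) and Proposition 3 gives

$$Q(X)\lessapprox R^2\int_{\mathcal X}q^{-3}\phi^2+\sigma^{\beta-1+\varepsilon}.$$

Comparison with (15) shows that, for small $\sigma$,

$$R^2\int_{\mathcal X}q^{-3}\phi^2\ge\sigma^{\beta-1+2\varepsilon/3}.$$

By (13), the region $|x|>\sigma^{1-2\varepsilon}$ contributes $\lessapprox\sigma^{\beta-1+2\varepsilon}$. The remaining region contributes at most $CR^{-1}\sigma^{d(1-2\varepsilon)}\|\phi\|_\infty^2$. Hence $\|\phi\|_\infty^2\ge\sigma^{\beta-d+2d\varepsilon}$ for small $\sigma$. Choose $\varepsilon<\xi/(2d)$. □

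**Proof of Theorem 3.** For the upper bound, we may assume $\lambda\ge\sigma^A$. Lemma 1, (9) and Proposition 3 give, at each $x_0\in\mathcal X$,

$$\phi(x_0)^2\lessapprox\sigma^{-d}R^3\int_{\mathcal X}q^{-3}p\phi^2\lessapprox\sigma^{-d-2}R^3E_0\lessapprox\sigma^{\beta-d-3\varepsilon}.$$

Since $\lambda\le C\sigma^d$ and $\varepsilon$ is arbitrary, $\nu_\mu(s)\le(1-s)d-\beta$.

For the lower bound, consider the positive functions in the $C^\beta$ closure of the radial Lipschitz functions on the ball. They form a Baire space. Let $\mathcal U_k$ consist of those $p$ for which some $\sigma<1/k$ has a simple eigenpair satisfying

$$\lambda>\sigma^{d+1/k},\qquad\|\phi\|_\infty^2>\sigma^{\beta-d+1/k}.$$

This set is open by continuity of simple eigenpairs, and dense by Proposition 4. Any $p\in\bigcap_k\mathcal U_k$, normalized to have integral one, satisfies $\nu_\mu(s)\ge(1-s)d-\beta$ for every $s$. □

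## 5. Proofs in distributed learning

Consider one machine. On $\mathcal H_\sigma$, let

$$T=\int K_x\otimes K_x\,d\mu(x),\qquad K_x=K_\sigma(x,\cdot),$$

and let $\hat T$ be its empirical version on the $\tilde n$ local inputs. Write $T_N=T+I/N$ and $\hat T_N=\hat T+I/N$. The local estimator and its noiseless, fully labeled counterpart are

$$f_1=\hat T_N^{-1}\frac1n\sum_{i\le n}y_iK_{x_i},\qquad g=\hat T_N^{-1}\frac1{\tilde n}\sum_{i\le\tilde n}f_\rho(x_i)K_{x_i}.$$

The inputs are exchangeable, so

$$\mathbb E\bar f=\mathbb Ef_1=\mathbb Eg.\tag{16}$$

**Proof of Theorem 1(a).** Theorem 2(a) gives $\kappa_\mu\le(d+\nu)/(1-s)$. Now apply Proposition 1 with a much smaller value of $s$. This yields

$$\|f\|_\infty^2\le U\big(\|f\|_\mu^2+N^{-1}\|f\|_\sigma^2\big),\qquad U=CN^{t_*+\xi/2},$$

or equivalently $\sup_x\|T_N^{-1/2}K_x\|_\sigma^2\le U$. From here the argument is a standard operator analysis; compare [1,12].

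Lemma 2 gives

$$\mathcal N:=\operatorname{tr}(TT_N^{-1})\le\sum_i(N\lambda_i)^\varepsilon\le C\sigma^{-d}N^\varepsilon$$

for $0<\varepsilon<1$. Since $\tilde n/U\ge cN^{\xi/2}$, Lemma 5 shows that the event $\Omega=\{\hat T_N\succeq T_N/2\}$ fails with probability smaller than any power of $1/N$. Given the inputs, $\|f_1\|_\sigma$ and $\|g\|_\sigma$ have second moments at most $B^2N^2$. Thus $\Omega^c$ contributes $O(1/N)$ to the expectations below.

Truncate the Fourier transform of an extension of $f_\rho$ at frequency $1/\sigma$. This gives $h\in\mathcal H_\sigma$ with

$$\|h-f_\rho\|_\mu^2+N^{-1}\|h\|_\sigma^2\le C(\sigma^{2\alpha}+N^{-1}\sigma^{-d})\le C\sigma^{2\alpha}.$$

On $\Omega$, the minimizing property of $g$ gives

$$\|g-h\|_\mu^2\le2\|\hat T_N^{1/2}(g-h)\|_\sigma^2\le8\Big(\frac1{\tilde n}\sum_i(h-f_\rho)^2(x_i)+\frac1N\|h\|_\sigma^2\Big).$$

Hence $\mathbb E\|g-f_\rho\|_\mu^2\le C\sigma^{2\alpha}$.

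Next, $f_1-g=\hat T_N^{-1}\zeta$, where $\zeta$ is a difference of two empirical means with equal expectations. It satisfies $\mathbb E\|T_N^{-1/2}\zeta\|_\sigma^2\le4B^2\mathcal N/n$. On $\Omega$ we have $\|f_1-g\|_\mu\le2\|T_N^{-1/2}\zeta\|_\sigma$. By (16) and independence of the machines,

$$\mathbb E\|\bar f-f_\rho\|_\mu^2\le\mathbb E\|g-f_\rho\|_\mu^2+\frac1m\mathbb E\|f_1-f_\rho\|_\mu^2\le C\Big(\sigma^{2\alpha}+\frac{\mathcal N}N\Big).$$

This is at most $CN^{-2\alpha/(2\alpha+d)+\varepsilon}$. □

For part (b), we must exclude the possibility that rare, very large local fits compensate for the bias. The next bound does this, using the exponential conjugation of Combes and Thomas [2].

**Proposition 5.** *If $f_\rho\equiv1$, then for every $\varepsilon>0$ and all large $N$, every configuration of inputs satisfies $\|g\|_\infty\le CN^{d\varepsilon}$.*

**Proof.** Let $\mathbb K$ be the kernel matrix and $k(x)=(K_\sigma(x,x_i))_i$. Define

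$$\Sigma(x,z)=K_\sigma(x,z)-k(x)^T\Big(\mathbb K+\frac{\tilde n}NI\Big)^{-1}k(z).$$

This is a positive semidefinite kernel with diagonal at most one, so $|\Sigma|\le1$. Also

$$1-g(x)=(\pi\sigma^2)^{-d/2}\int_{\mathbb R^d}\Sigma(x,z)\,dz.\tag{17}$$

For $b\in\mathbb R^d$ with $|b|=N^{-\varepsilon/2}/\sigma$, put

$$K^b(x,z)=e^{b\cdot(x-z)}K_\sigma(x,z)=e^{\sigma^2|b|^2/4}K_\sigma(x-\sigma^2b/2,z)\le2.$$

Let $\mathbb K^b$ be its matrix, and let $\omega$ be a centered Gaussian vector with covariance $2\sigma^{-2}I$. For real $v$,

$$v^T\mathbb K^bv=e^{\sigma^2|b|^2/4}\,\mathbb E\Big[\cos(\sigma^2b\cdot\omega/2)\Big|\sum_jv_je^{i\omega\cdot x_j}\Big|^2\Big]\ge-4\tilde n\,e^{-N^\varepsilon}|v|^2.$$

Here we used that the cosine is negative with probability at most $2e^{-N^\varepsilon}$. For large $N$, it follows that

$$\Big\|\Big(\mathbb K^b+\frac{\tilde n}NI\Big)^{-1}\Big\|\le\frac{2N}{\tilde n}.$$

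By diagonal similarity, $e^{b\cdot(x-z)}\Sigma(x,z)$ is given by the formula for $\Sigma$ with $K^b$ in place of $K_\sigma$. Its absolute value is therefore at most $2+8N$. Choosing $b$ parallel to $x-z$ gives

$$|\Sigma(x,z)|\le\min\big\{1,\ 10N\exp(-N^{-\varepsilon/2}|x-z|/\sigma)\big\}.$$

Insert this bound in (17). □

**Proof of Theorem 1(b).** Because $\nu>(1-s)d$, we can choose $a\ge1/(1-s)$ such that $\kappa=d(1+a)$ satisfies

$$t_*-\frac\xi2<\frac\kappa{2\alpha+d}<t_*.$$

Take the density $\prod_j(a+1)x_j^a$ on $[0,1]^d$ and $y\equiv1$. Theorem 2(c) gives $\nu_\mu(s)=(1-s)\kappa-d<\nu$, so the Assumption holds. The restriction on $m$ implies $\tilde n\le\sigma^{-\kappa}N^{-\xi/2}$.

Fix $0<\varepsilon<\xi/(8d)$ and set

$$r=\tfrac12(\tilde nN^{2d\varepsilon})^{-1/\kappa}\ge\tfrac12\sigma N^{\xi/(4\kappa)}.$$

A machine has an input in $[0,2r]^d$ with probability at most $\tilde n(2r)^\kappa=N^{-2d\varepsilon}$. If it has none, then for $x\in[0,r]^d$,

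$$|g(x)|=\Big|k(x)^T\Big(\mathbb K+\frac{\tilde n}NI\Big)^{-1}\mathbf1\Big|\le Ne^{-r^2/\sigma^2}.$$

Otherwise we use Proposition 5. For large $N$, uniformly on $[0,r]^d$,

$$|\mathbb Eg(x)|\le Ne^{-r^2/\sigma^2}+CN^{-d\varepsilon}\le\tfrac12.$$

By (16) and Jensen's inequality,

$$\mathbb E\|\bar f-f_\rho\|_\mu^2\ge\tfrac14\mu([0,r]^d)=\tfrac14r^\kappa=cN^{-2d\varepsilon}\,m/\tilde N.$$

Since $\varepsilon$ can be arbitrarily small, the claim follows. □

## Appendix A. Useful lemmas

**Lemma 1.** *Let $B'\subset B(x,\delta)$ be a ball of radius at least $c\delta$. For $f\in C^k$ and $j<k$,*
$$\delta^j|D^jf(x)|\le C\Big(\delta^{-d}\int_{B'}f^2\Big)^{1/2}+C\delta^k\sup_{B(x,\delta)}|D^kf|.$$

**Proof.** Scale to $\delta=1$ and replace $f$ by its Taylor polynomial of degree less than $k$ at $x$. Then use the equivalence of norms on that polynomial space, which is uniform over the admissible balls $B'$. □

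**Lemma 2.** *For every $\varepsilon>0$, $\sum_i\lambda_i^\varepsilon\le C\sigma^{-d}$.*

**Proof.** Cover $\mathcal X$ by $C\delta^{-d}$ cubes of side $\delta\le1$. Consider the functions in $\mathcal H_\sigma$ whose derivatives of order less than $k$ vanish at all the centers. They form a subspace of codimension at most $C_k\delta^{-d}$, on which (4) gives $\|f\|_\mu\le C(\delta/\sigma)^k\|f\|_\sigma$. By min–max, the decreasingly ordered eigenvalues satisfy

$$\lambda_i\le\min\{1,\ C_k(i\sigma^d)^{-2k/d}\}.$$

Sum this with $2k\varepsilon>d$. □

**Lemma 3.** *If $h$ is smooth with bounded $k$th derivatives and $w\in L^2(\mathbb R^d)$, then*
$$G(hw)=\sum_{|\gamma|<k}\frac{(\sigma^2/4)^{|\gamma|}}{\gamma!}(\partial^\gamma Gh)(\partial^\gamma Gw)+e_k,\qquad\|e_k\|_{L^2}\le C\sigma^k\sup|D^kh|\,\|w\|_{L^2}.$$

**Proof.** The value $G(hw)(x)$ is the inner product of $h$ and $w$ under the Gaussian law with mean $x$ and covariance $\sigma^2I/4$. Under this law, the Hermite coefficients of a function $f$ are $(\sigma/2)^{|\gamma|}\partial^\gamma Gf(x)/\sqrt{\gamma!}$. The part of $h$ of degree at least $k$ has norm at most its distance from its Taylor polynomial, which is at most $C\sigma^k\sup|D^kh|$. Parseval's identity gives

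$$|e_k(x)|\le C\sigma^k\sup|D^kh|\,\big(G(w^2)(x)\big)^{1/2}.$$

Square and integrate. □

The last two lemmas are known results.

**Lemma 4** (Gantmacher and Krein [5, Ch. IV])**.** *Let $k$ be a continuous, symmetric, strictly totally positive kernel on $[0,1]^2$. Consider its integral operator for a measure with continuous density positive on $(0,1)$. The eigenvalues are positive and simple. The $j$th eigenfunction has exactly $j-1$ zeros in $[0,1]$, all of them interior sign changes.*

**Lemma 5** (Minsker [16])**.** *Let $Z_1,\dots,Z_n$ be independent, identically distributed, centered, self-adjoint Hilbert–Schmidt operators. Suppose $\|Z_1\|\le U$ and $\mathbb EZ_1^2\preceq UW$, where $U\ge1$ and $0\preceq W\preceq I$. For $n\ge CU$,*
$$\mathbb P\Big\{\Big\|\frac1n\sum_iZ_i\Big\|>\frac12\Big\}\le C(1+\operatorname{tr}W)e^{-cn/U}.$$

This form follows from the effective-rank inequality of [16] by appending independent scalar blocks $\pm\sqrt U$. Section 5 uses it with $W=TT_N^{-1}$ and $Z_i=T_N^{-1/2}(K_{x_i}\otimes K_{x_i})T_N^{-1/2}-W$.
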